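# Towards Adapting to Invisible State Variables via Sparse Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A new task may contain state variables that an agent's world model lacks and that no observation displays. We determine the cost of adapting to them when the old variables are observed, the unchanged mechanisms are known, and the new variables form an exogenous Markov chain with at most $M$ joint values. We require the chain to be *$\kappa$-regular*: its transitions are invertible and, up to a logarithmic allowance, lose conditioning at most $\kappa$ times as fast as they mix. Its effect on the old variables is arbitrary and may vary over time.

Let $n$ bound $M$, the horizon, the alphabets of the changed mechanism and the inverse accuracy, and fix $\kappa$. By intervening at no more than $6M$ steps per episode, an agent can learn a model that is accurate under every policy from $n^{O(M)}$ episodes and $n^{O(M^3)}$ arithmetic operations, whatever the size of the old world. The exponent of the episode count is optimal up to a constant factor. The same number of episodes suffices without interventions if the changed variables do not feed back into their parents. Dropping exogeneity or regularity, or allowing feedback without interventions, makes the cost superpolynomial. As a special case, regular time-varying hidden Markov models with a fixed number of states are properly learnable in polynomial time with no condition on their emissions.

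## 1 Introduction

Model-based reinforcement learning (RL) promises cheap transfer: when little of the world changes, little should have to be relearned. Yang et al. (2025) distinguish two kinds of change:

1. *Distribution shifts*, which alter some mechanisms but keep the variables.
2. *Space expansions*, which introduce new variables.

Their method, CSR, refits the changed mechanisms and enlarges the state when the refitted model predicts poorly. Their guarantee for expansions requires each new variable to be a function of the current observation and reward. In their CartPole experiment, for instance, the new variable is a time-varying friction coefficient, and it is displayed as the color of the track.

Suppose the track is not colored. Friction is then revealed only by its effects on other variables. These effects may be weak, may coincide for different friction values, and may emerge only under a particular sequence of actions. Existing guarantees for partially observed problems largely exclude such cases through rank, separation or observability conditions. An agent cannot be expected to know such conditions for a variable it has not yet discovered. Prediction from a window of recent history avoids them, but its cost is exponential in the time over which the variable persists.

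We show that a condition on the new variables' own dynamics can replace all conditions on their effects. Our contributions are as follows.

- **Stable identifiability.** For regular exogenous chains with at most $M$ values, experiments on $2M-1$ time steps determine behavior under every policy. For fixed $M$ and $\kappa$ the loss in accuracy is polynomial, however slowly the chain mixes.
- **Efficient adaptation.** For this class, a three-step strategy uses sparse interventions to choose between a shift and an expansion and to fit the new model in polynomial time. Without feedback, the sample bound holds with no interventions.
- **Lower bounds.** The sample exponent must be linear in $M$, and neither exogeneity nor regularity can be dropped. With feedback, interventions cannot be dropped either.

## 2 World Model with Invisible State Variables

We first attach new variables to a known world model, then describe their dynamics, and finally state the guarantees.

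### 2.1 Augmenting a Known World Model

An episode has $H$ steps. The old state $s_t$ is observed, for example through a representation learned on the source task. States $s_t$ and actions $a_t$ lie in finite sets of arbitrary size.

We bundle the variables whose mechanisms may have changed into an *output* $y_t\in\mathcal Y$. Their old parents form a *context* $c_t=c(s_t,a_t)\in\mathcal C$. The new variables have joint value $z_t\in[M]$. The target task is

$$
\begin{cases}
\text{new variables:} & z_1\sim\nu,\quad z_{t+1}\sim Q_t(z_t,\cdot),\\
\text{changed mechanism:} & y_t\sim p_t(\cdot\mid c_t,z_t),\\
\text{unchanged mechanisms:} & s_{t+1}\sim F_t(\cdot\mid s_t,a_t,y_t).
\end{cases}\tag{1}
$$

The *old world* consists of $F$, the map $c$ and the law of $s_1$, which is independent of $z_1$. It is known. The *model* $\theta=(\nu,(Q_t),(p_t))$ is unknown, and $z_t$ is never observed. The chain is *exogenous* because $Q_t$ does not depend on states or actions. A model with one hidden value is a pure distribution shift.

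An *intervention* at step $t$ sets $c_t$ to a chosen value. We say that the old world has *no feedback* if $s_t$ has a component $s_t^{\rm up}$ with two properties: the context depends only on $(s_t^{\rm up},a_t)$, and so does the law of $s^{\rm up}_{t+1}$ under $F_t$. This holds, for example, when the new variables affect only rewards or sensor readings.

Throughout, $n\ge3$ is an upper bound on $H$, $|\mathcal C|$, $|\mathcal Y|$ and $M$. A learned model is *accurate* if, under every history-dependent policy, its trajectory law is within $1/n$ of the true law in total variation (TV). Higher accuracy is obtained by increasing $n$.

### 2.2 Characterization of the Hidden Dynamics

Vectors are rows and $\|\cdot\|$ is the $\ell_1$ norm. For matrices, $\|\cdot\|$ is the induced norm, the largest absolute row sum. Let $\mu_t$ be the smallest entry of $Q_t$.

**Definition 1 (Regularity).** For $\kappa\ge1$, a model is *$\kappa$-regular* if every $Q_t$ is invertible and

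$$
\sum_t\big(\log\|Q_t^{-1}\|-\kappa\mu_t\big)_+\le\kappa\log n.\tag{2}
$$

The tables $p_t$ play no part in this condition. For examples, write $Q_t=(1-\rho_t)\Pi_t+\rho_tR_t$, with $\Pi_t$ a permutation matrix, $R_t$ stochastic and $\rho_t\in[0,1/3]$. Then $\|Q_t^{-1}\|\le(1-2\rho_t)^{-1}\le e^{4\rho_t}$. Regularity therefore holds in the following cases:

- static or deterministically cycling variables, where $\rho_t=0$;
- variables with arbitrary switching rates $\rho_t$, if all entries of $R_t$ are at least $4/\kappa$;
- arbitrary $R_t$, if $\sum_t\rho_t\le(\kappa/4)\log n$.

It also holds if $Q_t=Q$ is positive and invertible, with $\kappa$ depending only on $Q$. This covers almost every time-homogeneous chain.

### 2.3 Stable Identifiability and Learnability of Expanded World Models

Theorem 1 shows that sparse experiments determine a model's behavior. Theorems 2 and 3 turn this into learning guarantees, with and without interventions. Corollary 1 treats passive data. Proofs are in Appendix A.

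**Definition 2 (Words and strategies).** A *word* $w$ is a set of letters $(t,c,y)$ with distinct times. Its *moment* $m_\theta(w)$ is the probability of obtaining the listed outputs when the listed contexts are imposed at the listed times.

A *strategy* chooses each $c_t\in\mathcal C\cup\{\bot\}$ as a function of earlier outputs, where $\bot$ returns a blank output. It is thus a tree that branches on outputs. A word *lies on* the strategy if its pairs $(t,c)$ all occur along one branch. The outputs in the word are unrestricted.

**Theorem 1 (Stable identifiability).** There is an absolute constant $C\ge8$ for which the following holds with $\delta=n^{-C\kappa(M+\kappa)}$. Let $\theta,\theta'$ be $\kappa$-regular models with at most $M$ hidden values each. Suppose that

$$|m_\theta(w)-m_{\theta'}(w)|\le\delta$$

for every word of at most $2M-1$ letters that lies on a given strategy. Then the output laws of the two models under that strategy are within $1/(2n)$ in TV.

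If the inequality holds for all words of at most $2M-1$ letters, the same bound holds for trajectory laws in every old world and under every policy.

The two models may mix at unrelated rates. Their parameters need not be close, since the theorem concerns behavior.

**Theorem 2 (Adaptation by sparse interventions).** Let the target be $\kappa$-regular with $M^*\le M$ hidden values, where $\kappa$ and $M$ are known. The strategy of Section 3 uses

$$n^{O(\kappa(M+\kappa))}\ \text{episodes}\qquad\text{and}\qquad n^{O(\kappa M^2(M+\kappa))}\ \text{arithmetic operations},$$

with at most $6M$ interventions per episode. With probability at least $1-1/n$, it returns an accurate model of the form (1) with at most $M^*$ hidden values.

**Theorem 3 (Adaptation without interventions).** Let the target be as in Theorem 2, and suppose the old world has no feedback. With probability at least $1-1/n$, an accurate model with at most $M^*$ hidden values can be learned from $n^{O(\kappa(M+\kappa))}$ episodes without interventions.

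Theorem 3 makes no claim about running time. When $|\mathcal C|=1$, interventions do nothing, and Theorem 2 gives the following.

**Corollary 1 (Arbitrary emissions).** Fix $\kappa$. Time-varying $\kappa$-regular hidden Markov models with at most $M$ states, length and alphabet size at most $n$, and arbitrary emissions can be properly learned to TV error $1/n$. This takes $n^{O(M)}$ independent trajectories and $n^{O(M^3)}$ arithmetic operations.

## 3 A Three-Step Strategy for Model Expansion

The strategy measures sparse moments, compresses them, and enlarges the hidden state until they can be fitted. Let $\delta$ be the tolerance of Theorem 1 for regularity $2\kappa$, and put $\lambda=\delta^{1/M}$ and $\zeta=\delta^3$.

A word is also a sequence of $H$ symbols, each either a pair $(c,y)$ or a gap $\circ$. A model therefore defines a tensor of order $H$,

$$\mathcal T_\theta(w)=\lambda^{|w|}m_\theta(w),$$

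where $|w|$ is the number of letters.

### 3.1 Sparse Interventions

For each set of at most $6M$ pairs $(t,c)$ with distinct times, run episodes that impose those contexts and record the corresponding outputs. By exogeneity, what happens at other steps does not affect the law of these outputs. The empirical moments give an estimate $\widehat{\mathcal T}$ of the true tensor, which we set to zero on longer words.

### 3.2 Moment Compression

Apply the tensor-train SVD of Oseledets (2011), with rank bound $M$, to $\widehat{\mathcal T}$. This gives

$$\mathcal S(w)=B_1(w_1)\cdots B_H(w_H),$$

where each $B_t(\cdot)$ has at most $M$ rows and columns. These matrices can have negative entries, so $\mathcal S$ is not yet a world model.

### 3.3 State Space Expansion

For $M'=1,\dots,M$, approximately minimize $\|\mathcal T_\theta-\mathcal S\|_2$ over a grid of $2\kappa$-regular models with $M'$ hidden values. Return the first model whose error is at most $\zeta/2$. The grid is exponentially large, but Appendix A.2 searches it by dynamic programming.

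On the success event of Theorem 2, stopping at $M'=1$ certifies that a distribution shift explains the target accurately under every policy. Stopping later certifies that the target is not a pure distribution shift.

### 3.4 Policy Generalization

For any return with values in $[0,1]$, an optimal policy for the returned model is $2/n$-optimal in the target. No more data are needed. Planning in the old world is a separate problem, and our operation count excludes it.

## 4 Lower Bounds

We ask three questions about these guarantees.

- **Q1:** Must the sample exponent grow linearly with $M$?
- **Q2:** Are interventions needed when there is feedback?
- **Q3:** Are regularity and exogeneity needed?

**Theorem 4 (Limits of adaptation).** For large $n$, returning an accurate model with probability $2/3$ requires, in the worst case, the following numbers of episodes.

| | Target class | Interventions | Episodes |
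|---|---|---|---|
| (a) | $1$-regular, fixed $M\ge7$ | allowed | $\frac13n^{\lfloor(M-5)/2\rfloor}$ |
| (b) | $6$-regular, $M=3$, with feedback | not allowed | $n^{\Omega(\log n)}$ |
| (c) | $M=4$, all $\mu_t\ge1/8$, $Q_t$ possibly singular | allowed | $n^{\Omega(\log n)}$ |
| (d) | $M=8$, all $\lVert Q_t^{-1}\rVert\le4$, $\mu_t$ possibly zero | allowed | $2^{\Omega(n)}$ |
| (e) | $M=2$, $Q_t$ may depend on $c_t$, $3$-regular along every context sequence | allowed | $2^{\Omega(n)}$ |

**The exponent is optimal (Q1).** Part (a) and Theorem 2 give sample complexity $n^{\Theta(M)}$ for fixed $\kappa$ and large $n$.

**Feedback can make interventions necessary (Q2).** In (b), some contexts can be reached only after particular outputs. The agent therefore cannot average over earlier steps, as a sparse experiment does.

**Neither mixing nor conditioning suffices alone (Q3).** Parts (c) and (d) each keep one ingredient of (2). Part (e) shows that exogeneity is also needed.

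## 5 Related Work

Yang et al. (2025) pose adaptation under space expansion and treat new variables that can be decoded from observations. Feng et al. (2026) also study world models with expandable states. Li et al. (2025) consider latent layers that are not directly displayed, under injectivity conditions on observation operators. We seek finite-sample accuracy of behavior, which is possible even when the hidden variables are unidentifiable.

The closest results lie at two extremes. For moving hidden states, Mossel and Roch (2006) and Hsu et al. (2012) require nondegenerate transitions *and* emissions. Sharan et al. (2017) allow overcomplete emissions under structural and randomness assumptions, and Cryan et al. (2001) treat two-state models. For static hidden states, arbitrary emissions are covered by the algorithms for product mixtures of Feldman et al. (2008) and Chen and Moitra (2019). The latter work proves stability from low-order moments and has a better running-time exponent, $O(M^2)$, in its setting. Corollary 1 permits arbitrary emissions for regular chains that are static, fast or anywhere between. Liu and Moitra (2024) remove nondegeneracy conditions by using conditional queries, which resample the future after a prescribed history. Our interventions neither set nor condition on the hidden state.

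In RL, Kwon et al. (2023) match moments of order $2M-1$ when a *static* hidden context affects rewards. Theorem 3 extends that principle to moving contexts in a known old world. Kwon et al. (2024) allow a static context to affect transitions, at a cost that depends on the number of observed states. Moving contexts were modeled by Choi et al. (2000). General guarantees for them follow from observability assumptions (Liu et al., 2022; Golowich et al., 2022).

Several of our tools are borrowed. Growing an invariant subspace is the classical equivalence argument for time-homogeneous probabilistic automata (Paz, 1971). Lemma 1 is standard filter forgetting (Cappé et al., 2005). The dynamic program follows an idea used for matrix product states by Aharonov et al. (2010) and Schuch and Cirac (2010). The lower bounds build on combination locks (Krishnamurthy et al., 2016) and on the parity construction of Mossel and Roch (2006). The main new step is a weighted, approximately invariant subspace that compares two time-varying models with unrelated mixing rates.

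## 6 Conclusions and Future Work

For regular exogenous expansions of fixed size, sparse interventions make adaptation polynomial in the size of the change. The new variables need not be observable, and the size of the old world does not matter. Our analysis assumes finite variables, an observed old state and a known location for the change. It does not cover continuous hidden variables or learning the old representation at the same time. Whether Theorem 3 can be made computationally efficient remains open.

## Appendix A: Proofs

**Notations.** Let $D_t(c,y)=\operatorname{diag}(p_t(y\mid c,z))_z$. Set $D_t=I$ for the context $\bot$, and $Q_H=I$. Arguments determined by a branch are omitted. Since $\sum_yD_t(c,y)=I$,

$$\sum_y\|xD_t(c,y)Q_t\|\le\|x\|\quad\text{for every signed vector }x.\tag{3}$$

For a word $w$ with all times less than $u$, put $x_u(w)=\nu E_1\cdots E_{u-1}$. Here $E_j=D_j(c,y)Q_j$ if $(j,c,y)\in w$, and $E_j=Q_j$ otherwise. Then $x_u(w)\mathbf 1=m_\theta(w)$ and $\|x_u(w)\|\le1$.

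Extend $x_u$ linearly to formal combinations $a=\sum_wa_ww$, and write $|a|_1=\sum_w|a_w|$. Primes refer to $\theta'$. All constants in $O(\cdot)$ are absolute.

**Lemma 1 (Forgetting).** Let $G=D_uQ_u\cdots D_{t-1}Q_{t-1}$. Let $b=\alpha G/(\alpha G\mathbf 1)$ for some $\alpha\ge0$ with $\alpha G\mathbf 1>0$. Every signed vector $v$, with positive and negative parts $v^\pm$, satisfies

$$\|vG-(vG\mathbf 1)b\|\le2\exp\Big(-\sum_{j=u}^{t-1}\mu_j\Big)\,(v^++v^-)G\mathbf 1 .$$

*Proof.* Put $h_t=\mathbf 1$ and $h_j=D_jQ_jh_{j+1}$. Each nonzero row of $G$, once normalized, is the time-$t$ law of the chain with kernels
$$Q_j(z,z')h_{j+1}(z')/(Q_jh_{j+1})(z).$$
Every row of this kernel dominates $\mu_j$ times the probability vector proportional to $h_{j+1}$. By coupling, any two normalized rows of $G$ are within $2\prod_j(1-\mu_j)$ in $\ell_1$. Since $b$ is a convex combination of them, summing over rows gives the claim. ∎

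### A.1 Proof of Theorem 1

The second assertion follows from the first. Once the random seed of the policy and the old world is fixed, the contexts follow a strategy and the trajectory is a function of the outputs. We then average over the seed.

Fix a strategy, and let $\eta=c_0n^{-8}$ for a sufficiently small absolute constant $c_0$. For a node $\tau$ of the strategy tree, let $P(\tau)$ be its probability. When $P(\tau)>0$, let $b_\tau$ and $f_\tau$ be the conditional laws of the current hidden value and the next output. Coupling the outputs one step at a time gives

$$\mathrm{TV}\le\sum_{t=1}^H\Delta_t,\qquad \Delta_t=\sum_{\tau\text{ at time }t}\min\{P(\tau),P'(\tau)\}\,\|f_\tau-f'_\tau\|.\tag{4}$$

We fix $t$ and prove that $\Delta_t=O(n^2\sqrt\eta)$.

**Step 1: choose two windows.**

Let $L_u=\sum_{j=u}^{t-1}\mu_j$, and define $L'_u$ likewise. Let $t_0$ be the largest $u\le t$ with $\min(L_u,L'_u)\ge\log(1/\eta)$, or $1$ if there is none. Since $\Delta_t$ is symmetric in the two models, we may assume that $L'_{t_0}\le\log(1/\eta)+1$. Set

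$$K_1=(3/\eta)^{2M-1}(e^2n/\eta)^\kappa,\qquad K=K_1\,(e^2nK_1/\eta)^\kappa .$$

Let $t_1$ be the largest $u\in[t_0,t]$ with $L_u\ge\log(K_1/\eta)$, or $t_0$ if there is none. Regularity gives

$$\prod_{u=t_0}^t\|(Q_u')^{-1}\|\le(e^2n/\eta)^\kappa,\qquad \prod_{u=t_1}^t\|Q_u^{-1}\|\le(e^2nK_1/\eta)^\kappa.\tag{5}$$

We have $K=n^{O(\kappa(M+\kappa))}$, so we can choose $C$ such that $\delta\le\eta/K$.

Define nondecreasing weights by $\omega_u=0$ for $u<t_1$, by $\omega_u=e^{-L_u}$ for $t_1\le u\le t$, and by $\omega_{t+1}=1$. Put

$$\|a\|_u=\omega_u\|x_u(a)\|+\|x'_u(a)\|.$$

The first model enters this seminorm only on the window where (5) controls its conditioning.

**Step 2: build approximately invariant spaces of short words.**

Fix a node at time $t_0$, called the root. Steps 2–4 take place in its subtree. To each node $\tau$ at time $u\le t+1$ we assign a linear space $V_\tau$. Its elements are combinations of words of at most $2M-1$ letters, whose pairs lie on the path to $\tau$. The spaces will satisfy

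$$|a|_1\le K\|a\|_u,\qquad\text{and}\qquad |a|_1\le K_1\|x'_u(a)\|\ \text{ if }u\le t_1.\tag{6}$$

Moreover, for $u\le t$, each $a\in V_\tau$ and each output $y$ will have a successor $a^+\in V_{\tau y}$ with

$$\omega_u\|x_{u+1}(a^+)-x_u(a)D_uQ_u\|+\|x'_{u+1}(a^+)-x'_u(a)D'_uQ'_u\|\le\eta\|a\|_u.\tag{7}$$

At the root, take the span of the empty word. On it, $|a|_1=\|x'_{t_0}(a)\|$.

Suppose $|a|_1\le k\|a\|_u$ on $V_\tau$, and let $c$ be the context chosen at $\tau$. Define

$$N(a)=\omega_u\|x_{u+1}(a)\|+\|x'_{u+1}(a)\|.$$

Start with $U=V_\tau$. On $U$ we have $|a|_1\le k'N(a)$, where

$$k'=\begin{cases}k\,\|(Q'_u)^{-1}\|,&u<t_1,\\ k\,\|(Q'_u)^{-1}\|\,\|Q_u^{-1}\|,&u\ge t_1.\end{cases}$$

Both inverse norms are at least one, so $k'\ge k$.

Write $a\ast y$ for the result of appending $(u,c,y)$ to every word of $a$, with $a\ast y=a$ if $c=\bot$. Suppose some $a\in V_\tau$ with $\|a\|_u=1$ and some $y$ make the $N$-distance from $a\ast y$ to $U$ exceed $\eta$. Add $a\ast y$ to $U$, and repeat until no such pair remains.

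Each addition keeps $N$ a norm on $U$. To update $k'$, consider $a_0+\xi(a\ast y)$ of $N$-norm one, with $a_0$ in the previous $U$. The distance condition gives $|\xi|\le1/\eta$. Since $N(a\ast y)\le1$, we get $N(a_0)\le1+1/\eta$. The coefficient norm is therefore at most

$$k'(1+1/\eta)+k/\eta\le3k'/\eta .$$

When the additions stop, set $V_{\tau y}=U$ for every $y$. Then (7) holds. Since $N\le\|\cdot\|_{u+1}$, the induction continues.

The map $a\mapsto(x_{u+1}(a),x'_{u+1}(a))$ is injective on $U$, so $\dim U\le2M$. Thus at most $2M-1$ additions occur along an entire branch. Each raises the maximum word length by at most one and multiplies the coefficient bound by at most $3/\eta$. Together with (5), this proves the length bound and (6). For the second part of (6), note that before step $t_1$ the norm $N$ involves only the second model.

The moment hypothesis and (6) now give

$$|x_u(a)\mathbf 1-x'_u(a)\mathbf 1|\le\delta|a|_1\le\eta\|a\|_u\qquad(a\in V_\tau).\tag{8}$$

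**Step 3: bound the vectors obtained by following successors.**

Let $a_{\rm root}$ be the empty word, and let $a_{\tau y}$ be the successor of $a_\tau$ for output $y$. For $\tau$ at time $u$, write

$$x_\tau=x_u(a_\tau),\qquad r_{\tau y}=x_{\tau y}-x_\tau D_uQ_u,\qquad S_u=\sum_{\tau\text{ at }u}\|a_\tau\|_u,$$

and define $x'_\tau$ and $r'_{\tau y}$ likewise. By (7),

$$\sum_{\tau\text{ at }u}\sum_y\big(\omega_u\|r_{\tau y}\|+\|r'_{\tau y}\|\big)\le n\eta S_u.\tag{9}$$

We prove by induction that $S_u\le4$ for $t_0\le u\le t$. Assume the bound at earlier times. By (3) and (9),

$$X_u:=\sum_{\tau\text{ at }u}\|x'_\tau\|\le1+4n^2\eta\le2 .$$

This settles the case $u<t_1$, where $S_u=X_u$.

For $u\ge t_1$, consider the cancellation $\chi(x)=\|x\|-|x\mathbf 1|$. It is $2$-Lipschitz and satisfies

$$\sum_y\chi(xD_j(c,y))\le\chi(x),\qquad \chi(xQ_j)\le(1-\mu_j)\chi(x).$$

The first inequality is the triangle inequality. For the second, note that $\chi(x)=2\min(\|x^+\|,\|x^-\|)$, and that $x^+Q_j$ and $x^-Q_j$ overlap in mass at least $\mu_j\min(\|x^+\|,\|x^-\|)$.

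Put $\Gamma_j=\omega_j\sum_{\tau\text{ at }j}\chi(x_\tau)$. If $L_{t_1}\ge\log(K_1/\eta)$, then (6) and $\|x_\tau\|\le|a_\tau|_1$ give

$$\omega_{t_1}\sum_{\tau\text{ at }t_1}\|x_\tau\|\le\eta X_{t_1}\le2\eta.\tag{10}$$

Otherwise $t_1=t_0$, and $x_{\rm root}$ is a probability vector with no cancellation. In both cases $\Gamma_{t_1}\le2\eta$.

For $t_1\le j<u$, we have $\omega_{j+1}=e^{\mu_j}\omega_j$. The contraction of $\chi$ offsets this growth, so (9) yields $\Gamma_{j+1}\le\Gamma_j+8en\eta$. Hence $\Gamma_u=O(n^2\eta)$. By (8) and $\omega_u\le1$,

$$S_u\le\Gamma_u+\sum_{\tau\text{ at }u}|x_\tau\mathbf 1|+X_u\le\Gamma_u+2X_u+\eta S_u .$$

Thus $S_u\le(2+O(n^2\eta))/(1-\eta)\le4$, completing the induction. Since $\omega_t=\omega_{t+1}=1$, equations (3) and (9) also give $S_{t+1}\le5$.

**Step 4: compare the predictions.**

In this step, sums over $\tau$ range over time-$t$ nodes of the subtree that have positive probability under both models. We first claim that

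$$\sum_\tau\|x_\tau-(x_\tau\mathbf 1)b_\tau\|=O(n^2\eta).\tag{11}$$

Expand $x_\tau$ as its ancestor's vector at time $t_1$ plus the later residuals, each propagated along the branch. Apply Lemma 1 to every term. The vectors $G\mathbf 1$ sum to $\mathbf 1$ over all continuations of a node, so by (9) the residuals contribute at most

$$2\sum_{u=t_1}^{t-1}\omega_{u+1}\sum_{\sigma\text{ at }u}\sum_y\|r_{\sigma y}\|=O(n^2\eta).$$

For the ancestor term there are three cases.

- If $L_{t_1}\ge\log(K_1/\eta)$, it contributes at most $4\eta$ by (10).
- Otherwise $t_1=t_0$. If $L_{t_0}\ge\log(1/\eta)$, it contributes at most $2\eta$.
- In the remaining case $t_0=1$. The propagated vector is then $P(\tau)b_\tau$, which contributes zero.

This proves (11).

Let $\pi'=x'_{\rm root}$ be the unconditional law of $z_{t_0}$ in the second model. Let $G'_\tau$ be that model's matrix product from the root to $\tau$, and put $q_\tau=\pi'G'_\tau\mathbf 1$. Either $L'_{t_0}\ge\log(1/\eta)$ and Lemma 1 applies, or $t_0=1$ and $\pi'G'_\tau=q_\tau b'_\tau$. In both cases, (3) and (9) give

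$$\sum_\tau\|x'_\tau-q_\tau b'_\tau\|\le2\eta+4n^2\eta.\tag{12}$$

Next apply (9) at time $t$ and (8) at time $t+1$:

$$\sum_{\tau,y}|x_\tau D_t\mathbf 1-x'_\tau D'_t\mathbf 1|\le n\eta S_t+\eta S_{t+1}=O(n\eta).$$

Since $f_\tau(y)=b_\tau D_t\mathbf 1$, combining this with (11) and (12) gives

$$\sum_\tau\|(x_\tau\mathbf 1)f_\tau-q_\tau f'_\tau\|=O(n^2\eta).$$

Both $f_\tau$ and $f'_\tau$ are probability vectors, so each summand also bounds $|x_\tau\mathbf 1-q_\tau|$. Therefore

$$\sum_\tau q_\tau\|f_\tau-f'_\tau\|=O(n^2\eta).\tag{13}$$

**Step 5: restore the earlier history.**

For each possible root $\sigma$, let $\alpha'_\sigma(z)=P'(\sigma,\,z_{t_0}=z)$. Exogeneity gives $\sum_\sigma\alpha'_\sigma=\pi'$. Below $\sigma$, we have $P'(\tau)=\alpha'_\sigma G'_\tau\mathbf 1$.

The hidden values with $\pi'(z)<\sqrt\eta$ have total probability at most $M\sqrt\eta$. For every other value,

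$$\alpha'_\sigma(z)\le P'(\sigma)\le P'(\sigma)\pi'(z)/\sqrt\eta .$$

Applying (13) below each root yields

$$\Delta_t\le2M\sqrt\eta+\eta^{-1/2}\,O(n^2\eta)=O(n^2\sqrt\eta).$$

By (4), the TV distance is $O(n^3\sqrt\eta)$. This is at most $1/(2n)$ when $c_0$ is small enough. ∎

### A.2 Proof of Theorem 2

Write $\mathcal T^*$ for the true tensor. We have $\lambda\le n^{-8}$, and there are at most $n^{3j}$ words with $j$ letters. In particular, $\sum_w\lambda^{2|w|}\le2$.

**Step 1: estimate and compress the moments.**

The words with more than $6M$ letters contribute at most $\sum_{j>6M}(n^3\lambda^2)^j\le2\lambda^{9M}$ to $\|\mathcal T^*\|_2^2$. Since $\zeta=\lambda^{3M}$, this is at most $(\zeta/32n)^2$.

There are $n^{O(M)}$ remaining words. By Hoeffding's inequality and a union bound, $n^{O(M)}\zeta^{-2}$ episodes ensure, with probability at least $1-1/n$, that

$$\|\widehat{\mathcal T}-\mathcal T^*\|_2\le\zeta/(16n).$$

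Condition on this event.

We use the following guarantee for the tensor-train SVD (Oseledets, 2011, Theorem 2.2 and Corollary 2.4). Given a tensor of order $H$ and a rank bound $M$, it returns a tensor train whose error is at most $\sqrt{H-1}$ times the best error at that rank. Its cores satisfy $\sum_eB_t(e)^\top B_t(e)=I$ for $t<H$, where $e$ ranges over symbols.

The tensor $\mathcal T^*$ is itself a tensor train of rank at most $M$. Hence $\|\mathcal S-\mathcal T^*\|_2\le\zeta/8$ and $\|\mathcal S\|_2\le2$.

Each SVD involves at most $M(n^2+1)$ rows and $n^{O(M)}$ nonzero columns. We count its cost as polynomial in these dimensions.

**Step 2: discretize the model class.**

Consider models with invertible transitions whose probabilities are multiples of a mesh $g$. Round each summand in (2) up to a multiple of $1/(2n)$. Call a model *admissible* if the rounded sum is at most $2\kappa\log n$. Every admissible model is $2\kappa$-regular.

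Round the true model to the grid, changing each entry by at most $g$. Every moment changes by at most $n^{O(1)}g$, and so does the tensor in $\ell_2$. The true transitions satisfy $\|Q_t^{-1}\|\le(en)^\kappa$. We can therefore choose $g=\zeta n^{-O(\kappa)}$ so that the rounded transitions are invertible, each summand in (2) changes by at most $1/(2n)$, and the tensor changes by at most $\zeta/8$.

The rounded sum is then at most $\kappa\log n+1$. So some admissible model with $M^*$ values is within $\zeta/4$ of $\mathcal S$.

**Step 3: minimize by dynamic programming.**

For a candidate model, put $A_t(\circ)=Q_t$ and $A_t(c,y)=\lambda D_t(c,y)Q_t$. Starting from $\Sigma_1=\nu^\top\nu$ and $Z_1=\nu^\top$, define

$$\Sigma_{t+1}=\sum_eA_t(e)^\top\Sigma_tA_t(e),\qquad Z_{t+1}=\sum_eA_t(e)^\top Z_tB_t(e).\tag{14}$$

Expanding the products gives

$$\|\mathcal T_\theta-\mathcal S\|_2^2=\mathbf 1^\top\Sigma_{H+1}\mathbf 1-2\,\mathbf 1^\top Z_{H+1}+\|\mathcal S\|_2^2.\tag{15}$$

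Build a candidate in $O(n^3)$ stages. First choose $\nu$. Then, for each $t$, choose $Q_t$ followed by the matrices $D_t(c,y)$ one at a time. At each stage record:

- exactly, the current $Q_t$, the partial sum over $y$ of $D_t(c,y)$ for the current $c$, and the rounded regularity budget already used;
- up to mesh $g'$, the matrices $\Sigma_t$ and $Z_t$ and the two partial sums in (14).

Keep one partial candidate for each record. Two partial candidates with the same record have the same admissible completions.

Each entry of the four approximate matrices is a sum, over word prefixes, of products of two forward-vector coordinates. For a fixed completion, (15) is affine in these entries, and its coefficients are the analogous sums over suffixes. The squares of any one coordinate sum to at most $2$ for the candidate. For $\mathcal S$ they sum to at most $4$, by orthonormality of the cores and $\|\mathcal S\|_2\le2$. By Cauchy–Schwarz, all entries and coefficients are $O(1)$.

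Replacing a partial candidate by its representative therefore changes the objective of any completion by $O(M^2g')$. With $g'=\zeta^2n^{-O(1)}$, the program finds an admissible model whose value in (15) is within $\zeta^2/16$ of the minimum.

There are $(gg')^{-O(M^2)}$ records and choices per stage. This gives the stated operation count.

**Step 4: verify the output.**

At $M'=M^*$, the squared error found is at most $\zeta^2/8$. The search therefore stops no later than $M^*$.

Any accepted model satisfies $\|\mathcal T_\theta-\mathcal T^*\|_2\le\zeta$. Its moments on words of at most $2M-1$ letters are thus correct to within $\zeta/\lambda^{2M}=\delta$. Both it and the true model are $2\kappa$-regular, so Theorem 1 shows that it is accurate. ∎

### A.3 Proof of Theorem 3

There are $N_0=n^{O(M)}$ sets $I$ of at most $2M-1$ pairs $(t,c)$ with distinct times. Let $p(I)$ be the largest probability with which a policy can realize all pairs in $I$ in one episode.

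Because there is no feedback, $s^{\rm up}$ is a controlled Markov chain with a known kernel. Hence $p(I)$ does not depend on the target, and it is attained by a policy $\pi_I$ that uses only the history of $(s^{\rm up},a)$. Under $\pi_I$, the contexts are independent of the hidden chain and the output noise. Conditional on realizing $I$, the outputs at those times therefore have their interventional law.

Call $I$ *tested* if $p(I)\ge1/(2nN_0)$. Let $\delta$ be as in Theorem 1, and run $\pi_I$ for $n^{O(M)}\delta^{-2}$ episodes for each tested set. With probability at least $1-1/n$, all corresponding moments are estimated to within $\delta/2$.

Return a $\kappa$-regular model with the fewest hidden values among those matching the estimates to within $\delta/2$. The true model qualifies, so the result has at most $M^*$ values.

Now fix any policy. By a union bound, it realizes an untested set with probability at most $1/(2n)$. For each random seed, modify the induced strategy to choose $\bot$ forever, starting at the first step that would complete an untested set.

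Every word of at most $2M-1$ letters on the modified strategy has been tested. Theorem 1 therefore bounds the TV distance under that strategy by $1/(2n)$. Undoing the modification adds at most its probability under the true model. Averaging over seeds gives total error at most $1/n$. ∎

### A.4 Proof of Theorem 4

In each part we construct a reference model $\theta_0$ and models $\theta_v$ indexed by a uniformly random key $v$ of length $k$. They have two properties:

1. For each $v$, some policy puts $\theta_v$ and $\theta_0$ at TV distance greater than $2/n$.
2. Under every permitted way of running one episode, their TV distance averages at most $\beta$ over $v$.

By coupling successive episodes, the TV distance between $T$-episode transcripts averages at most $T\beta$. No output is accurate for both $\theta_0$ and $\theta_v$, so a successful learner makes each transcript distance at least $1/3$. Hence $T\ge1/(3\beta)$.

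Except in (b), the context is the action and $H=k+1$. Interventions then add nothing to what actions can do.

**(a)** Let $k=\lfloor(M-5)/2\rfloor$ and $v\in[n]^k$. On the first four hidden values define

$$f=\tfrac12(1,-1,1,-1),\qquad g=\tfrac12(1,1,-1,-1),\qquad h=\tfrac12(1,-1,-1,1),$$

and extend these vectors by zero. Choose orthonormal zero-sum vectors $o_1,\dots,o_{2k}$ supported on the other values.

Let $O_t$ be an orthogonal map of the zero-sum subspace that fixes $o_1,\dots,o_{2t-2}$ and sends

$$h\mapsto f,\qquad f\mapsto o_{2t-1},\qquad g\mapsto o_{2t}.$$

Extend it by zero on constant vectors. Let $\bar\nu$ be uniform and $\rho=1/(2M)$, and set

$$\nu=\bar\nu+\rho f,\qquad Q_t=\mathbf 1\bar\nu+\rho O_t.$$

Each $Q_t$ is positive and stochastic, with inverse $\mathbf 1\bar\nu+\rho^{-1}O_t^\top$ of norm at most $3M^2$. The model is thus $1$-regular for large $n$.

Outputs are signs. Set

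$$D_t(c,y)=\tfrac12\big(I+y\,1\{c=v_t\}\operatorname{diag}(2g)\big)\quad(t\le k),\qquad D_{k+1}(c,y)=\tfrac12\big(I+y\operatorname{diag}(2f)\big).$$

Multiplication by $\operatorname{diag}(2g)$ sends $f$ to $h$, sends $\bar\nu$ to a multiple of $g$, and annihilates every $o_j$. By induction, the unnormalized forward vector before step $t$ is

$$2^{1-t}\Big(\bar\nu+\rho^t\,1\{c_{<t}=v_{<t}\}\,y_1\cdots y_{t-1}\,f+o\Big),\qquad o\in\operatorname{span}(o_1,\dots,o_{2t-2}).$$

The likelihood of an episode is therefore

$$2^{-k-1}\big(1+2\rho^{k+1}\,1\{c_{1:k}=v\}\,y_1\cdots y_{k+1}\big).\tag{16}$$

Let $\theta_0$ emit fair signs. Playing $v$ gives TV distance $\rho^{k+1}$, which exceeds $2/n$ for large $n$. The likelihoods agree unless $v$ is played, so $\beta=n^{-k}$.

**(b)** Let $z_t\in\{1,-1,0\}$. The chain stays put with probability $2/3$ and moves to each other value with probability $1/6$. Then $\|Q^{-1}\|=7/3$ and $\mu_t=1/6$, so it is $6$-regular. Start from $(2/3,1/6,1/6)$, and let $v\in[n-1]^k$.

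There are $k$ stages of two steps. The action at the start of a stage is the context for both steps. Each output is *pass* or *fail*. After a failure, the old world keeps a special context whose output is constant. In stage $i$, the mechanism behaves as follows.

- If the action is $v_i$, each step passes with probability $\frac15\,1\{z\ne0\}$.
- Otherwise, the first step passes exactly when $z=0$, and the second passes with probability $\frac12\,1\{z\ne0\}$.

After all stages have been passed, a final step emits a sign with conditional mean $z$.

By Bayes' rule, every stage that is reached starts with $P(z\ne0)=5/6$. With the correct action, each step passes with probability $1/6$, restores this value, and multiplies the conditional mean of $z$ by $3/5$.

With a wrong action, the first step passes with probability $1/6$ and leaves $P(z\ne0)=1/3$ and mean zero. The second passes with probability $1/6$ and restores $P(z\ne0)=5/6$. The mean then remains zero.

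Let $\theta_0$ pass with probability $1/6$ and finish with a fair sign. The likelihoods agree unless $v$ is played, so $\beta=(n-1)^{-k}$. Playing $v$ gives TV distance

$$\tfrac14\,6^{-2k}(3/5)^{2k}=\tfrac14\,100^{-k}.$$

Take $k=\lfloor\log_{100}(n/9)\rfloor$.

**(c)** Let $z_t=(\alpha_t,\gamma_t)$ be a pair of signs. The $\gamma_t$ are independent and fair. Set $\alpha_1=1$ and $\alpha_{t+1}=\gamma_t\xi_t$, where the $\xi_t$ are independent signs of mean $1/2$. Then $\mu_t=1/8$.

For $v\in[n]^k$, step $t\le k$ emits $\alpha_t\gamma_t$ if $c_t=v_t$, and a fair sign otherwise. The last step emits $\alpha_{k+1}$.

Every nonempty proper subproduct of the outputs has mean zero. The likelihood is thus (16) with $2\rho^{k+1}$ replaced by $2^{-k}$. Take $k=\lfloor\log_2(n/5)\rfloor$ and argue as in (a).

**(d)** Let $z_t=(\gamma^1_t,\gamma^2_t,\alpha_t)$. The first two signs start independent and fair, and each flips independently with probability $1/4$ per step. For $v\in\{1,2\}^k$, set $\alpha_1=1$ and $\alpha_{t+1}=\alpha_t\gamma_t^{v_t}$. Each transition is a permutation followed by two noisy flips, so $\|Q_t^{-1}\|\le4$.

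Step $t\le k$ emits $\gamma_t^{c_t}$. The last step emits $\alpha_{k+1}$ under $\theta_v$ and a fair sign under $\theta_0$. Playing $v$ gives TV distance $1/2$.

For any strategy, condition on the first $k$ contexts and outputs. Also condition on all the signs $\gamma^j_t$, except $\gamma_t^{v_t}$ at even times $t\le k$ with $c_t\ne v_t$. The excepted signs are then independent, and each has conditional mean at most $4/5$ in absolute value. The bias of the last output is therefore at most $4/5$ raised to the number of these times.

The law of the first $k$ steps does not depend on $v$. Averaging over $v$ gives $\beta=(9/10)^{\lfloor k/2\rfloor}$. Take $k=n-1$.

**(e)** Let $z_1=1$ and $v\in\{1,2\}^k$. The context $v_t$ preserves the hidden sign, while the other context flips it with probability $1/4$. Both transition matrices satisfy $\log\|Q^{-1}\|\le3\mu$.

Outputs are constant until the last step, which emits $z_{k+1}$ under $\theta_v$ and a fair sign under $\theta_0$. Playing $v$ gives TV distance $1/2$. Each wrong context halves the final mean, so $\beta=(3/4)^k$. Take $k=n-1$. ∎
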